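# Rewriting Ontology-Mediated Path Queries into Core GQL Requires Nested Repetition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Löhnert, Augsten, Okulmus and Ortiz recently showed how to compile a DL-Lite ontology into a navigational query, with the aim of running the result in GQL. Their rewritings are automata, whereas GQL patterns do not allow one repetition directly inside another. We ask whether subqueries can make up for this restriction.

We study *flat* queries under walk semantics. They have no directly nested repetition, but may use correlated subqueries, negation and counting at any depth. They do not include path variables, lists, other path modes or shortest-path selection. We prove that all positive flat queries have flat rewritings under a DL-Lite ontology exactly when the ontology never needs an anonymous node. Under every other such ontology, including the single axiom $A\sqsubseteq\exists r.\top$, a two-way regular path query with one star has no flat rewriting of any size. The proof also shows that the regular path query $(a+ba^*c)^*$ is not equivalent to a flat query.

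## 1 Introduction

Query rewriting lets an ordinary database system answer queries in the presence of an ontology. The consequences of the ontology are moved into the query, and the data stays untouched. Whether this is possible depends on the query language that the system accepts.

Löhnert et al. [18] developed such a technique for property graphs. Their algorithm ARCO takes a DL-Lite ontology and a join-on-free conjunctive nested two-way regular path query (CN2RPQ), and adds transitions to the automata of the query. One phase, skipAnon, accounts for the anonymous nodes that the ontology creates. The other, skipCore, accounts for the facts it implies about existing nodes. The output is meant for GQL and Cypher.

The last step meets an obstacle. Converting an automaton into an expression generally puts stars inside stars. Formal models such as Core GQL [13] permit this, but GQL itself admits only expressions of star height one [10], and Cypher has the same restriction [20]. This does not by itself rule out a rewriting. A repeated pattern may have a condition, and that condition may contain further repetitions in `EXISTS`, `NOT EXISTS` or `COUNT` subqueries that refer to outer variables. We call such queries *flat*. Their stars can be nested through conditions to any depth, so classical star-height arguments [11] do not apply.

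We show that the obstacle is real, and determine the ontologies for which it arises. Our contributions are as follows.

1. We prove a dichotomy for the ontology language of [18]. If an ontology never needs an anonymous node, every positive flat query has a positive flat rewriting. Otherwise, for suitable roles, the query
$$q_r=(a+b\cdot r+r^-\cdot a\cdot r+r^-\cdot c)^*$$
has no flat rewriting, even with negation and counting. Thus the work of skipCore can be done with flat queries, but that of skipAnon cannot.
2. We give a fixed ontology under which even a starred word, $(e_1e_2e_3e_4e_5)^*$, has no flat rewriting.
3. We construct finite graphs of bounded degree on which every flat query is local, in a sense defined below, while $(a+ba^*c)^*$ is not. This separation involves no ontology.

As in [18] and Core GQL, we use walk semantics. The results make no claim about rewritings that use path variables, lists, the trail, simple or acyclic modes, or shortest-path selection. They are also compatible with the correctness of ARCO, whose target allows arbitrary automata.

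Section 2 fixes the setting. Section 3 proves the positive half of the dichotomy and constructs the data for the negative half. Section 4 studies automata that walk on certain finite groups. Section 5 uses them to prove locality and the main theorem, and Section 6 concludes.

*Related Work.* Löhnert et al. [17] showed that regular path queries under DL-Lite need not be rewritable into C2RPQs. Nested tests remove that obstacle, and flat queries include them. Other recent rewritings towards GQL [1, 8] also target languages with unrestricted regular expressions. The fact that a detour through anonymous nodes acts as an additional automaton transition comes from Bienvenu et al. [2, 3], and our examples exploit it.

Gheerbrant et al. [12] proved that the original patterns of Cypher, which repeat only single edges, miss some regular path queries. The limits of Core GQL patterns found in [13, 21] concern comparisons of data values and use patterns without subqueries. The logic closest to flat queries is the bounded-step transitive closure logic of Bollig et al. [4, 5]. It simulates walking automata on words and on other well-structured graphs by encoding a state in a position. Our construction makes such encodings impossible.

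Cayley graphs were used against walking automata by Cook and Rackoff [9], and symmetry was used against deterministic transitive closure by Grädel and McColm [14]. We treat counting by the bijection method of [15, 16], and take our expanders from Bourgain and Gamburd [6].

## 2 Ontology-Mediated Querying with Flat Repetition

**Data model.** We follow [18]. A *property graph* has nodes labelled with sets of concept names and edges $r(n,n')$ labelled with role names. There is at most one edge for each role name and ordered pair. Nodes and edges may carry property values. An *ABox* is a finite property graph. Distances between nodes ignore the labels and directions of edges.

**Ontology language.** A *role* is a role name or its inverse, and a *basic concept* has the form $\top$, $A$ or $\exists r.\top$. A $\textit{DL-Lite}_{PG}$ *TBox* is a finite set of inclusions $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$ between basic concepts, and $r\sqsubseteq r'$ and $r\sqsubseteq\neg r'$ between roles. A left-hand side may also be a non-empty set of *data tests*. These compare constants with the values on a node, or on the edges between a pair of nodes.

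A *model* of $(\mathcal T,\mathcal A)$ is a property graph that extends $\mathcal A$ and satisfies $\mathcal T$. If one exists, $\mathcal A$ is *consistent* with $\mathcal T$ and has a canonical model $\mathcal I_{\mathcal T,\mathcal A}$, which gives the certain answers to path queries. Its restriction to the nodes of $\mathcal A$ is the *core* $\mathcal G_{\mathcal T,\mathcal A}$, and its other nodes are *anonymous*. The core has no new property values, and every model extends it.

**Definition 1 (Generating TBox).** A TBox $\mathcal T$ is *generating* if, for some ABox $\mathcal A$ consistent with $\mathcal T$, the core $\mathcal G_{\mathcal T,\mathcal A}$ does not satisfy $\mathcal T$.

A TBox containing $A\sqsubseteq\exists r.\top$ for a satisfiable concept name $A$ is generating. A TBox without axioms $B\sqsubseteq\exists r.\top$ is not.

**Query language.** Under walk semantics, repeating a pattern amounts to taking a reflexive transitive closure. If the repeated pattern has no unbounded repetition outside its conditions, each iteration covers a bounded distance. This is the only restriction we impose.

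**Definition 2 (Flat queries).** *Flat queries* are the formulas built as follows. Variables range over nodes.

- *Atoms* are $x=y$, $A(x)$, $r(x,y)$, adjacency of $x$ and $y$, and arbitrary predicates on the property values of given nodes and of the edges between them.
- Flat queries are closed under $\wedge$, $\vee$ and $\neg$.
- *Counting.* For any $N\subseteq\mathbb N^n$, the formula $N(\#\vec y_1.\varphi_1,\dots,\#\vec y_n.\varphi_n)$ says that the numbers of tuples satisfying the flat queries $\varphi_i$ form a tuple in $N$. Existential quantification is a special case.
- *Repetition.* For a flat query $\varphi(u,v,\vec z)$ and a constant $k\ge1$, the formula $[\varphi]^*_k(x,y)$ has free variables $x,y,\vec z$. It says that there are nodes $x=n_0,\dots,n_\ell=y$, with $\ell\ge0$, such that consecutive nodes have distance at most $k$ and satisfy $\varphi(n_{i-1},n_i,\vec z)$.

A flat query is *positive* if it uses only equality, concept and role atoms, data tests, $\wedge$, $\vee$, $\exists$ and repetition.

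This covers Core GQL without directly nested unbounded repetition, extended with correlated subqueries. Over a finite signature, an edge variable can be replaced by its endpoints and a case distinction on its role name.

**Example 1.** The query $q_r$ is positive and flat, with $k=3$. So is the nested query $(a\cdot\langle b^*c\rangle)^*$, with $k=1$. The expression $(a+ba^*c)^*$ is not flat as written, because one iteration may cover any distance.

A *certain answer* to $q$ over $(\mathcal T,\mathcal A)$ is a tuple of nodes of $\mathcal A$ that is an answer in every model. A query $\varphi$ is a *rewriting* of $q$ under $\mathcal T$ if its answers over every ABox consistent with $\mathcal T$ are exactly the certain answers to $q$.

## 3 Querying with and without the Anonymous Part

### 3.1 Rewriting when the Core Is a Model

**Proposition 1.** *If $\mathcal T$ is not generating, every positive flat query has a positive flat rewriting under $\mathcal T$.*

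*Proof.* Positive queries are preserved under extensions. The core is a model and every model extends it, so the certain answers are the answers over the core.

Each concept name and role of the core is defined over $\mathcal A$ by a union of conjunctive queries. This is the rewriting of atomic queries in DL-Lite [7], with each set of data tests treated as a fresh name. Substitute these definitions for the atoms of the query. A role inclusion adds edges only between nodes that are already joined by an edge. Hence the core has the same distances as $\mathcal A$, and the bounds $k$ can stay unchanged. ∎

### 3.2 Storing a State in the Anonymous Part

Now let $\mathcal T$ be generating, as witnessed by an ABox $\mathcal A_0$ with node set $O$ and canonical model $\mathcal I_0$. The core is an induced subgraph of a model, so an axiom that it violates must have the form $B\sqsubseteq\exists r.\top$. We therefore obtain a node $o_0\in O$ and a role $r$ with two properties:

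- $o_0$ has an $r$-successor in every model of $(\mathcal T,\mathcal A_0)$;
- in $\mathcal I_0$, all $r$-successors of $o_0$ are anonymous.

Let $a,b,c$ be role names that occur in neither $\mathcal T$ nor $\mathcal A_0$.

We arrange copies of $\mathcal A_0$ using the free product $\Gamma=\langle\sigma\rangle*\langle\tau\rangle*\langle\eta\rangle$ of three groups of order 3. Its *letters* are $\sigma^{\pm1},\tau^{\pm1},\eta^{\pm1}$. We identify $w\in\Gamma$ with its reduced word, in which consecutive letters come from different factors, and write $|w|$ for its length.

The group $\Gamma$ embeds in $\mathrm{PSL}_2(\mathbb Z)=\langle s,t\mid s^2,t^3\rangle$ by sending its generators to $t^i(sts)t^{-i}$ for $i=0,1,2$. For a prime $p$, let $K=\mathrm{PSL}_2(\mathbb F_p)$. For $g\in K$ and $w\in\Gamma$, write $gw$ for the product of $g$ with $w$ modulo $p$. Each $w\ne1$ remains non-trivial modulo all large $p$.

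We use two published results. The first follows from the Kurosh subgroup theorem [19], by which every subgroup of $\Gamma$ is a free product of a free group and groups of order 3.

**Fact 1.** *An infinite subgroup of $\Gamma$ with an element of order 3 contains a non-abelian free group.*

For $U\subseteq K$ and $S\subseteq\Gamma$, an *exit* of $U$ is a pair $(g,w)\in U\times S$ with $gw\notin U$.

**Fact 2 ([6, Theorem 1]).** *Let $S\subseteq\Gamma$ be finite, and suppose $\langle S\rangle$ contains a non-abelian free group. There is $\varepsilon>0$ such that, for all large $p$, every $U\subseteq K$ has at least $\varepsilon\min(|U|,|K\setminus U|)$ exits.*

The theorem in [6] states that the undirected Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ are expanders for any such set of integer matrices. Our form follows by taking preimages and noting that $|Uw\setminus U|=|Uw^{-1}\setminus U|$.

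In particular, the letters generate $K$ for large $p$. Put $\operatorname{dist}(g,g')=\min\{|w|:gw=g'\}$. For a tuple $P$, let $B_d(P)$ be the set of elements within distance $d$ of an entry of $P$. Since $|B_d(P)|\le 7^d|P|$, we can choose $g_b,g_c\in K$ whose distance tends to infinity with $p$.

**Definition 3 (The ABoxes $\mathcal A_p$).** A *point* is a triple $(o,g,h)\in O\times K\times K$, with *sort* $o$, *place* $g$ and *track* $h$. Take a copy of $\mathcal A_0$ for each pair $(g,h)$, and write $[o,g,h]$ for its copy of $o$. For every $o\ne o_0$, identify
$$[o,g,h]=[o,g,h\eta]=[o,g,h\eta^{-1}].$$
The nodes $[g,h]:=[o_0,g,h]$ are the *main nodes*. Add the following edges, without property values, for all $g,h\in K$ and all letters $\gamma$:
$$a([g,h],[g\gamma,h]),\qquad b([g_b,h],[g_b,h\sigma]),\qquad c([g_c,h],[g_c,h\tau]).$$

Thus $a$-edges connect all places of one track, while $b$-edges and $c$-edges change the track at two distant places. We call a set $h\langle\eta\rangle$ of tracks a *triangle*. Non-main nodes are shared within a triangle so that a rewriting cannot use them as private memory. For $\mathcal T=\{A\sqsubseteq\exists r.\top\}$, we can take $\mathcal A_0=\{A(o_0)\}$, and all nodes are main.

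**Lemma 1.** *For large $p$, the ABox $\mathcal A_p$ is consistent with $\mathcal T$, and the following are equivalent for a pair $([g,h],[g',h'])$:*

1. *it is a certain answer to $q_r$ over $(\mathcal T,\mathcal A_p)$;*
2. *it is an answer to $(a+ba^*c)^*$ over $\mathcal A_p$;*
3. *$h'\in h\langle\sigma\tau\rangle$.*

*Proof.* Build $\mathcal I_p$ like $\mathcal A_p$, but from copies of $\mathcal I_0$, and without identifying any anonymous nodes. Disregard the $a$-, $b$- and $c$-edges, which are irrelevant to $\mathcal T$. Then every node has the same values and basic concepts as its original, and every adjacent pair carries the same edges and values as its original. So $\mathcal I_p$ is a model of $(\mathcal T,\mathcal A_p)$.

(1)⇒(2). Call an $r$-successor of a main node $n$ in $\mathcal I_p$ a *shadow* of $n$. It is an anonymous node of the copy containing $n$, so it is neither a main node nor a shadow of another main node. Only main nodes have $a$-, $b$- or $c$-edges.

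At a main node, an iteration of $q_r$ must therefore use $a$, reaching a main node, or $b\cdot r$, reaching a shadow of a $b$-successor. At a shadow of $n$, it must use $r^-\cdot a\cdot r$, reaching a shadow of an $a$-successor of $n$, or $r^-\cdot c$, reaching a $c$-successor of $n$. A match between main nodes thus projects to a match of $(a+ba^*c)^*$.

(2)⇒(1). In every model, each main node has an $r$-successor. Hence a walk labelled $ba^nc$ yields one labelled $br(r^-ar)^nr^-c$.

(2)⇔(3). The $a$-edges preserve the track and connect all its places. A walk labelled $ba^nc$ multiplies the track by $\sigma\tau$, and such a walk is available on every track. Since $K$ is finite, the non-negative powers of $\sigma\tau$ give the whole coset. ∎

The query $q_r$ uses shadows to remember whether $b$ or $c$ comes next. We will show that a flat query over $\mathcal A_p$ loses this information between $g_b$ and $g_c$. It can then apply $\sigma$ and $\tau$ in any order, and so reaches far too many tracks.

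## 4 Walking on the Group

### 4.1 Comparing Neighbourhoods

We view $K$ as a relational structure in two ways. Both start from the three relations $\{(g,g\gamma):g\in K\}$ for $\gamma\in\{\sigma,\tau,\eta\}$. In $\mathbf M_1$, used for places, all three are replaced by their symmetric closures. In $\mathbf M_2$, used for tracks, only the relation for $\eta$ is. This section applies to either structure.

A *flip* of $w\in\Gamma$ is obtained by inverting any number of its letters whose relations are symmetric. We write $P\approx_dP'$ if some isomorphism between the substructures induced on $B_d(P)$ and $B_d(P')$ sends $P$ to $P'$. This relation passes to subtuples and smaller radii.

**Lemma 2.** *Fix $d$ and $k$. For large $p$, the following hold.*

- *(a) Let $P\approx_dP'$, let $|w|\le k$, and let $w'$ be a flip of $w$. If $g,gw\notin B_{2d+1}(P)$ and $g',g'w'\notin B_{2d+1}(P')$, then $(P,g,gw)\approx_d(P',g',g'w')$.*
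- *(b) Let $f$ witness $P\approx_DP'$. Then $f$ preserves the distance to the tuple. For $g,g'\in B_{D-d}(P)$, we have $(P,g,g')\approx_d(P',f(g),f(g'))$. For $g\in B_{D-k}(P)$ and $|w|\le k$, we have $f(gw)=f(g)w'$ for a flip $w'$ of $w$.*
- *(c) If $P\approx_{3d+1}P'$, there is a permutation $\pi$ of $K$ with $(P,g)\approx_d(P',\pi(g))$ for all $g$.*

*Proof.* (a) Give $\Gamma$ the corresponding relations. Consider the map that inverts the $i$-th letter of a word if that letter exists and its relation is symmetric. It is an automorphism: it permutes the cosets of each factor, and reverses the orientation of a coset only for a symmetric relation. A composition of these maps fixes $1$ and sends $w$ to $w'$.

For large $p$, the map $u\mapsto gu$ is an isomorphism from the ball of radius $d+k$ around $1$ onto $B_{d+k}(g)$, and likewise for $g'$. Hence $(g,gw)\approx_d(g',g'w')$. These neighbourhoods neither meet nor are adjacent to $B_d(P)$ and $B_d(P')$, respectively, so the isomorphisms combine.

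(b) The first two claims follow by restricting $f$, and the third by applying $f$ letter by letter.

(c) This holds in every finite structure [16, Section 4.2]. ∎

### 4.2 Transferring Runs

**Definition 4 (Walker).** A *walker* has a finite set of states and a finite set of transitions $(s,w,s')$ with labels $w\in\Gamma$. The label of a path is the product of its labels. A *run* is a sequence of moves $(s,g)\to(s',gw)$ along transitions, with *positions* $g\in K$.

The *loop group* $\Lambda(s)\le\Gamma$ is generated by the labels of the closed paths at $s$. The state $s$ is *mixing* if $\Lambda(s)$ is infinite. The walker is *tame* if every non-trivial loop group has an element of order 3. It is *flip-closed* if flipping the label of a transition always gives a transition.

We will use two observations about a strongly connected component containing $s$.

- **(L1)** If it contains $s'$, then $\Lambda(s)$ contains a conjugate of $\Lambda(s')$. Indeed, let $\alpha$ and $\beta$ label paths from $s$ to $s'$ and back, and let $\lambda$ label a closed path at $s'$. Then $\alpha\lambda\alpha^{-1}=(\alpha\lambda\beta)(\alpha\beta)^{-1}\in\Lambda(s)$.
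- **(L2)** If it contains parallel transitions labelled $u\gamma v$ and $u\gamma^{-1}v$ for a letter $\gamma$, then $\Lambda(s)$ has an element of order 3. Indeed, extend both to closed paths at $s$ in the same way. The quotient of the two labels is a conjugate of $\gamma^2$.

The next lemma says that a tame walker can travel far only through a state in which it can travel almost anywhere.

**Lemma 3.** *For all $m,k,d$ there is $R\ge d+k$ such that the following hold for large $p$. Take a tame walker with at most $m$ states and labels of length at most $k$, and a tuple $P$ of length at most $m$.*

- *(a) A run whose end positions have distance greater than $R$ visits a mixing state.*
- *(b) Let $s,s'$ be mixing, with $s'$ reachable from $s$. For all $g,g'\notin B_R(P)$, there is a run from $(s,g)$ to $(s',g')$ that avoids $B_d(P)$.*

*Proof.* There are finitely many such walkers up to renaming, and both claims remain true when $R$ increases. So we may treat one walker at a time.

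(a) Suppose $s,s'$ lie in one component and $\beta$ labels a path from $s'$ to $s$. Every path from $s$ to $s'$ has its label in $\Lambda(s)\beta^{-1}$, which is finite unless $s$ is mixing. A path enters each component at most once. Thus the paths that avoid mixing states have only finitely many labels, and we take $R$ above their lengths.

(b) First let $s=s'$. By Fact 1, $\Lambda(s)$ contains a free group of rank two. Hence there are finitely many closed paths at $s$ whose labels form a set $S$ to which Fact 2 applies. Let $\ell$ bound the sum of the label lengths along each of these paths, and put $X=B_{d+\ell}(P)$.

Consider the directed graph on $K$ with arcs $x\to xw$ for $x\notin X$ and $w\in S$. Each arc is realised by a run from $(s,x)$ to $(s,xw)$ that avoids $B_d(P)$. Let $U$ be the set reachable from $g$, and $V$ the set from which $g'$ is reachable. Every exit of $U$, and every exit of $K\setminus V$, starts in $X$. By Fact 2, each of $U$ and $V$ either contains at most $M$ elements or misses at most $M$ elements, where
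$$M=\lceil 7^{d+\ell}m|S|/\varepsilon\rceil.$$

Put $R_0=d+(M+2)\ell$, and suppose $g,g'\notin B_{R_0}(P)$ and $|K|>2M$. If $|U|\le M$, every exit of $U$ starts within distance $M\ell$ of $g$. If $|V|\le M$, every exit of $K\setminus V$ starts within distance $(M+1)\ell$ of $g'$. Neither region meets $X$, so either case gives a non-empty proper subset without exits, contrary to Fact 2. Therefore $U$ and $V$ each miss at most $M$ elements. They intersect, which gives the run.

For general $s,s'$, let $R_0$ work for both states and take $R\ge R_0$. Fix a path from $s$ to $s'$. For large $p$, this path can be run from some position $x$ to some position $x'$ entirely outside $B_{R_0}(P)$. The first case joins $(s,g)$ to $(s,x)$ and $(s',x')$ to $(s',g')$. ∎

**Lemma 4.** *For all $m,k,d$ there is $D\ge d+k$ such that the following holds for large $p$. Take a walker and a tuple $P$ as in Lemma 3, suppose the walker is flip-closed, and let $f$ witness $P\approx_DP'$. If $g,g'\in B_{d+k}(P)$ and some run from $(s,g)$ to $(s',g')$ avoids $B_d(P)$, then some run from $(s,f(g))$ to $(s',f(g'))$ avoids $B_d(P')$.*

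*Proof.* Take $R$ from Lemma 3 and put $D=2R+3k$. By Lemma 2(b) and flip-closure, $f$ maps every part of the run that lies in $B_{2R+2k}(P)$ to a run avoiding $B_d(P')$. So we may assume that the run leaves $B_{2R+k}(P)$.

Consider the prefix ending at the first position outside this ball. It lies in $B_{2R+2k}(P)$. Its maximal final segment outside $B_R(P)$ starts in $B_{R+k}(P)$, so the ends of that segment have distance greater than $R$. By Lemma 3(a), the prefix contains some $(s_1,g_1)$ with $s_1$ mixing and $g_1\notin B_R(P)$. Symmetrically, the suffix starting at the last position outside $B_{2R+k}(P)$ contains such a pair $(s_2,g_2)$.

Apply $f$ to the run up to $(s_1,g_1)$ and from $(s_2,g_2)$ onwards. Since $s_2$ is reachable from $s_1$, Lemma 3(b) for $P'$ joins $(s_1,f(g_1))$ to $(s_2,f(g_2))$. ∎

## 5 Ruling Out Flat Rewritings

Sections 5.1 and 5.2 use only Definition 3, and so apply to every choice of $\mathcal A_0$ and $o_0$.

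**Definition 5 (Locality).** Two tuples of points are *$d$-similar* if they have the same sorts, their places satisfy $(g_b,g_c,\vec g)\approx_d(g_b,g_c,\vec g\,')$ in $\mathbf M_1$, and their tracks satisfy $\vec h\approx_d\vec h'$ in $\mathbf M_2$. A query is *$d$-local* if, for all large $p$, it has the same truth value in $\mathcal A_p$ at the nodes of any two $d$-similar tuples. It is *local* if it is $d$-local for some $d$.

### 5.1 Handling Atoms and Counting

**Lemma 5.** *Atoms are local, and Boolean operations and counting preserve locality.*

*Proof.* The equalities, labels, edges and values among given nodes are determined by their sorts, the structure induced on their places together with $g_b,g_c$, and the structure induced on their tracks. So atoms are $0$-local. Boolean operations are immediate.

Suppose $\varphi(\vec y,\vec z)$ is $d$-local and $\vec y$ has length $n$. Applying Lemma 2(c) $n$ times gives a radius $D$ such that $P\approx_DP'$ yields a permutation $\pi$ of $K^n$ with $(P,\vec g)\approx_d(P',\pi(\vec g))$ for all $\vec g$.

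Take two $D$-similar tuples for $\vec z$, and apply this once to places and once to tracks. For each choice of sorts for $\vec y$, equally many tuples of points satisfy $\varphi$ on the two sides. If $j$ of the sorts differ from $o_0$, each tuple of nodes is represented by exactly $3^j$ tuples of points. Hence $\#\vec y.\varphi$ has the same value on both sides. ∎

### 5.2 Handling Repetition

**Lemma 6.** *If $\varphi(u,v,\vec z)$ is local, then so is $[\varphi]^*_k(x,y)$.*

*Proof.* Replace $\varphi$ by the formula saying that $u=v$, or that $u,v$ have distance at most $k$ and satisfy $\varphi$. This leaves the repetition unchanged, and by Lemma 5 the new formula is $d$-local for some $d$. All constants below, and the lower bounds on $p$, depend only on the formula and $\mathcal A_0$.

Choose points for $x,y,\vec z$. Let $P$ consist of $g_b$, $g_c$ and their places, and let $H$ consist of their tracks. The *step graph* $\mathcal D$ has the points as vertices, with an arc whenever the corresponding nodes satisfy $\varphi$. The repetition holds exactly when $\mathcal D$ has a path from the point for $x$ to the point for $y$. Definition 3 and the bound $k$ give the following property.

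- **(S)** Every arc has the form $(o,g,h)\to(o',gw,hw')$ with $|w|,|w'|\le k$. The word $w'$ contains $\sigma^{\pm1}$ only if both places lie in $B_k(g_b)$, and $\tau^{\pm1}$ only if both lie in $B_k(g_c)$.

For large $p$, these short words $w,w'$ are unique.

Take a $D$-similar tuple, for a sufficiently large constant $D$, with corresponding $P'$, $H'$ and $\mathcal D'$. We must turn a path in $\mathcal D$ into a path in $\mathcal D'$; the converse follows by symmetry. It suffices to change the places and the tracks separately.

**Changing the places.** Suppose $H=H'$, and let $f$ witness $P\approx_DP'$. Put $d_1=\max(2d+1,k)$. Call a place, or a point with that place, *remote* if the place is outside $B_{d_1}(P)$. By (S), an arc with a remote end stays within one triangle of tracks.

For each triangle $\Theta$, define a walker $\mathcal W_\Theta$ with states $O\times\Theta$. For $|w|\le k$, it has the transition $((o,h),w,(o',h'))$ if $\mathcal D$ has an arc $(o,g,h)\to(o',gw,h')$ for some $g$ with $g$ and $gw$ remote.

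By Lemma 2(a) and the locality of $\varphi$, the arc then exists for every such $g$. The same holds for every flip of $w$, and in $\mathcal D'$ with $P'$ in place of $P$. Thus the runs of $\mathcal W_\Theta$ avoiding $B_{d_1}(P)$ are exactly the remote paths of $\mathcal D$ over $\Theta$, and likewise for $\mathcal D'$. The walker is flip-closed for $\mathbf M_1$, where every letter can be inverted. It is therefore tame by (L2).

The ends of the given path are not remote. An arc with a non-remote end has both places in $B_{d_1+k}(P)$. By Lemma 2(b) and locality, applying $f$ to these places gives an arc of $\mathcal D'$. Each maximal remote segment is a run of some $\mathcal W_\Theta$ that starts and ends in $B_{d_1+k}(P)$. Lemma 4 supplies a path of $\mathcal D'$ between the images of its ends. Together, these form the required path.

**Changing the tracks.** Now suppose $P=P'$, and let $f$ witness $H\approx_DH'$. Call a track *generic* if it is outside $B_{2d+1}(H)$.

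Define a walker $\mathcal V$ with states $O\times K$. For $|w|\le k$, it has the transition $((o,g),w,(o',g'))$ if $\mathcal D$ has an arc $(o,g,h)\to(o',g',hw)$ for some $h$ with $h$ and $hw$ generic. As before, Lemma 2(a) shows that the choice of $h$ is irrelevant, that $\mathcal D'$ and $H'$ give the same walker, and that $\mathcal V$ is flip-closed for $\mathbf M_2$. Here only $\eta$ can be inverted, so tameness needs an argument.

**Claim.** *For large $p$, the walker $\mathcal V$ is tame.*

*Proof of the claim.* Let $\mathcal C$ be a strongly connected component in which some loop group has no element of order 3. By (L1), none of its loop groups has one. We show that they are trivial.

By (L2), no transition label in $\mathcal C$ contains $\eta^{\pm1}$. Every state of a sort other than $o_0$ has a loop labelled $\eta$, because $[o,g,h]=[o,g,h\eta]$. Hence all states of $\mathcal C$ have sort $o_0$, and we identify states of this sort with their places.

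Since $\operatorname{dist}(g_b,g_c)>2k$, property (S) leaves only two kinds of transitions in $\mathcal C$ with a label other than $1$:

- those labelled $\sigma^{\pm1}$, with both ends in $B_k(g_b)$;
- those labelled $\tau^{\pm1}$, with both ends in $B_k(g_c)$.

If one kind is absent, the loop groups lie in $\langle\sigma\rangle$ or $\langle\tau\rangle$ and are trivial. So assume that both occur.

Call a path in $\mathcal C$ a *crossing* if all its transitions have label $1$ and it leads from one of $B_k(g_b)$, $B_k(g_c)$ to the other. Any path that uses both kinds of transitions contains a crossing between two of them. In particular, a crossing exists.

Fix a generic track $h$, and let $\mathcal U$ be the restriction of $\mathcal W_{h\langle\eta\rangle}$ to the single state $(o_0,h)$. It is tame by (L2). Its runs avoiding $B_{d_1}(P)$ are exactly the paths of $\mathcal V$ through remote places of sort $o_0$ whose transitions all have label $1$. Take $R$ from Lemma 3 for $|P|,k,d_1$, and call a place *far* if it is outside $B_R(P)$.

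Every crossing has a segment of far places whose ends have distance greater than $R$. To see this, consider $\delta(g)=\operatorname{dist}(g_b,g)$. It takes at most $|P|(2R+1)$ values on places that are not far. For large $p$, some interval $[i,i+R+2k]$ strictly between $k$ and $\delta(g_c)-k$ contains none of these values. A crossing passes from one side of this interval to the other, changing $\delta$ by at most $k$ per step. It therefore has a segment within the interval along which $\delta$ changes by more than $R$.

Such a segment is a run of $\mathcal U$, so the state of $\mathcal U$ is mixing by Lemma 3(a). By Lemma 3(b), any far place can be reached from any other by a path of $\mathcal V$ with label $1$. In particular, all far places belong to $\mathcal C$.

Finally, take a closed path at a far place $g_\infty$, and cut it at every far place. No piece uses both kinds of transitions, since it would contain a crossing, and hence a far place, in its interior. So each piece has its label in $\langle\sigma\rangle\cup\langle\tau\rangle$. This label also belongs to $\Lambda(g_\infty)$, because paths with label $1$ complete the piece to a closed path at $g_\infty$. As $\Lambda(g_\infty)$ has no element of order 3, every piece has label $1$. Thus $\Lambda(g_\infty)$ is trivial, and by (L1) so are all loop groups of $\mathcal C$. *(End of the proof of the claim.)*

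Lemma 4 requires a bounded number of states, so we compress $\mathcal V$. Put $Q=O\times B_k(P)$. By (S), every transition with an end outside $Q$ has its label in $\langle\eta\rangle$.

Let $\mathcal V_Q$ have states $Q$ and the transitions of $\mathcal V$ between them. Add $(s,w,s')$ whenever $\mathcal V$ has a path from $s$ to $s'$ with label $w$ whose transitions are all labelled in $\langle\eta\rangle$. The new walker is flip-closed, since every label on such a path can be inverted. Its loop groups are those of $\mathcal V$ at the states in $Q$, so it is tame.

Cut the given path of $\mathcal D$ at every point whose sort and place lie in $Q$. Each piece is a single arc or stays within one triangle. Call a cut point *near* if its track is in $B_{2d+2}(H)$. Both ends of the path are near cut points.

A piece with a near end has all its tracks in $B_{2d+2+k}(H)$. By Lemma 2(b) and locality, applying $f$ to these tracks gives a path of $\mathcal D'$.

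The pieces between the members of a maximal sequence of non-near cut points use only generic tracks. This sequence is therefore a run of $\mathcal V_Q$ that avoids $B_{2d+2}(H)$ and starts and ends in $B_{2d+2+k}(H)$. Lemma 4 gives a run between the images of its ends that avoids $B_{2d+2}(H')$. Expanding the added transitions gives a run of $\mathcal V$ that avoids $B_{2d+1}(H')$, and hence a path of $\mathcal D'$. Joining these paths completes the proof. ∎

Induction on formulas, using Lemmas 5 and 6, now gives locality.

**Proposition 2.** *Every flat query is local.*

### 5.3 Separating the Queries

**Lemma 7.** *There is no flat query that, for all large $p$, holds in $\mathcal A_p$ at $([g,h],[g',h'])$ exactly when $h'\in h\langle\sigma\tau\rangle$.*

*Proof.* Such a query would be $d$-local for some $d$. For large $p$, the element $h_1=(\sigma\tau)^{d+1}$ of $K$ lies outside $B_{2d+1}(1)$. The group $K$ is not cyclic, so at least half of its elements are outside $\langle\sigma\tau\rangle$. One of them, $h_2$, also lies outside $B_{2d+1}(1)$.

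Lemma 2(a), with $w=1$, gives $(1,h_1)\approx_d(1,h_2)$. The query therefore has the same truth value at $([g_b,1],[g_b,h_1])$ and $([g_b,1],[g_b,h_2])$, a contradiction. ∎

**Theorem 1.** *For every $\textit{DL-Lite}_{PG}$ TBox $\mathcal T$, the following are equivalent.*

1. *$\mathcal T$ is not generating.*
2. *Every positive flat query has a positive flat rewriting under $\mathcal T$.*
3. *Every two-way regular path query given by an expression with one star has a flat rewriting under $\mathcal T$.*

*Proof.* Proposition 1 gives (1)⇒(2). Expressions with one star define positive flat queries, which gives (2)⇒(3). If $\mathcal T$ is generating, then by Lemma 1 a flat rewriting of $q_r$ would contradict Lemma 7. ∎

Taking a single node for $\mathcal A_0$, Lemma 7 and the equivalence (2)⇔(3) of Lemma 1 also give a separation without an ontology.

**Corollary 1.** *No flat query is equivalent to $(a+ba^*c)^*$, even on finite graphs in which every node has at most eight neighbours.*

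With role inclusions in the ontology, the input query needs neither unions nor inverses.

**Theorem 2.** *There is a $\textit{DL-Lite}_{PG}$ TBox, without negation or data tests, under which $(e_1e_2e_3e_4e_5)^*$ has no flat rewriting.*

*Proof.* Take the axioms
$$\begin{gathered}
a\sqsubseteq e_1,\quad b\sqsubseteq e_2,\quad a\sqsubseteq e_3,\quad c\sqsubseteq e_4,\\
A\sqsubseteq\exists t_1.\top,\quad A\sqsubseteq\exists t_3.\top,\quad A\sqsubseteq\exists t_4.\top,\quad
\exists t_1^-.\top\sqsubseteq\exists t_2.\top,\quad \exists t_3^-.\top\sqsubseteq\exists t_4.\top,\\
t_1\sqsubseteq e_2,\quad t_2\sqsubseteq e_3,\quad t_2^-\sqsubseteq e_4,\quad t_1^-\sqsubseteq e_5,\\
t_3\sqsubseteq e_4,\quad t_4\sqsubseteq e_5,\quad t_4^-\sqsubseteq e_1,\quad t_3^-\sqsubseteq e_2.
\end{gathered}$$
Build $\mathcal A_p$ from $\mathcal A_0=\{A(o_0)\}$. In the canonical model, each data node has three anonymous branches, labelled $t_1t_2$, $t_3t_4$ and $t_4$.

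The *phase* of a partial match is its length modulo 5. An $a$-edge takes phase 0 to 1 or phase 2 to 3. A $b$-edge takes 1 to 2, and a $c$-edge takes 3 to 4.

Once a match enters an anonymous branch, its moves are forced until it returns. The three branches read $e_2e_3e_4e_5$, $e_4e_5e_1e_2$ and $e_5e_1$. They take phase 1 to 0, phase 3 to 2 and phase 4 to 1, respectively.

The certain answers over $\mathcal A_p$ are therefore the answers to $\epsilon+a(a+baa^*c)^*$. As in Lemma 1, these are the pairs with $h'\in h\langle\sigma\tau\rangle$, so Lemma 7 applies. ∎

## 6 Conclusion

We have determined the $\textit{DL-Lite}_{PG}$ ontologies under which all positive flat queries have flat rewritings: they are those that never need an anonymous node. Under every other such ontology, a path query can keep one bit of state in the anonymous part, and no combination of flat repetition, correlated subqueries, negation and counting can replace it. Nested repetition suffices for path queries, by [18] and Kleene's theorem.

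A complete rewriting system for a generating ontology therefore needs a feature outside the flat fragment. It remains to be seen which of GQL's path modes, selectors and list operations can serve this purpose, and at what cost in evaluation time. We also leave open which individual regular path queries are equivalent to flat queries.
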